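\documentclass{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\chifree}{\chi^{\mathrm{free}}}
\newcommand{\chiobs}{\chi^{\mathrm{obs}}}
\newcommand{\traj}{\mathcal{T}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{When priorities encode the homotopy classes of\\ multirobot trajectories with bounded acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider robots moving forward along fixed paths, with an open convex collision set for each pair. Gregoire, Bonnabel and de La Fortelle showed that priority graphs classify the continuous coordination paths up to homotopy. We determine when this classification holds for trajectories with bounded speed and acceleration, controlled in continuous time and without deadline. First, if the robots start at rest, every feasible priority graph, cyclic or not, encodes exactly one homotopy class of trajectories, and all homotopy groups of this class vanish. Then we obtain the same conclusion for moving robots in two cases: the graph is acyclic and the initial state is brake safe, or the graph has no directed walk of three edges and some trajectory realizes it. Finally, both conditions on the graph are sharp. Whenever one of them fails, suitable collision sets and initial speeds, brake safe in the first case, give a continuum of homotopy classes with that single priority graph. Three robots are enough for this to happen.
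\end{abstract}

\end{frontmatter}

\section{Introduction}

When robots cross an intersection along fixed geometric paths, their joint motion is a curve in the coordination space~\cite{ODonnell}. The homotopy classes of such curves are the qualitatively different ways to coordinate, and they underlie the study of Pareto optima in~\cite{GOL,GL}. Gregoire, Bonnabel and de La Fortelle~\cite[Theorem~2]{GBF} proved that these classes are in bijection with the feasible priority graphs, which record who passes before whom. Cyclic priorities are studied further in~\cite{Thesis,Lin}, and Goubault and Mimram~\cite{GM} showed that directed and ordinary homotopy agree in related cubical models. In these homotopy results, robots may change speed instantly. In particular, the deformation in~\cite{GBF} takes minima and maxima of paths, and therefore creates velocity jumps.

Yet priorities are applied to robots with inertia, both in the control law of~\cite{GBF} and in optimal planning~\cite{Altche}, where the bijection is invoked for double integrators. The relevant question there is whether two executable trajectories with the same priorities can be deformed into each other \emph{through executable trajectories}. For one robot among obstacles with known motion, Johnson and Hauser~\cite{JH} showed that the final speeds reachable within a homotopy class form an interval. For several robots, Jung and Ghrist~\cite{JG} showed that acceleration bounds can create continua of Pareto optima. It is also known that a curvature bound can split a homotopy class of planar curves~\cite{AR}. We know of no earlier classification of multirobot trajectories up to acceleration-bounded homotopy.

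This paper makes three contributions, under the obstacle assumptions of~\cite{GBF}, with continuous-time controls and no deadline. The main one, Theorem~\ref{thm:rest}, extends the bijection of~\cite{GBF} to robots with bounded speed and acceleration that start at rest, and shows that every class is weakly contractible. It requires neither acyclic priorities nor any clearance from the obstacles. The second, Theorem~\ref{thm:moving}, covers moving robots: acyclic graphs from brake safe states, and graphs with no directed walk of three edges from any state in which they can be realized. The third, Theorem~\ref{thm:sharp}, shows that no graph can be added to either family. In particular, once inertia is taken into account, the number of homotopy classes need not be finite.

Section~\ref{sec:tool} fixes the model and introduces an operation that replaces minima and maxima. Section~\ref{sec:rest} treats robots starting at rest and Section~\ref{sec:moving} treats moving robots. Section~\ref{sec:sharp} constructs the counterexamples, and Section~\ref{sec:conclusion} lists open questions.

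\section{A tool compatible with inertia: merging trajectories}
\label{sec:tool}

\subsection{The coordination space and priorities}

We use the setting of~\cite{GBF}, with an intersection of length $L$ instead of $1$. Robot $i\in\{1,\dots,n\}$ has position $x_i\geq0$, measured from its starting point. Robots $i\neq j$ collide when $(x_i,x_j)\in\kappa_{ij}$, where $\kappa_{ij}\subset(0,L)^2$ is open and convex and $\kappa_{ji}$ is its mirror image. They are \emph{in conflict} if $\kappa_{ij}\neq\emptyset$. The completed obstacle
\[
\chiobs_{i\succ j}:=\{x\in\RR^n:\ x_i\leq p\text{ and }x_j\geq q\text{ for some }(p,q)\in\kappa_{ij}\}
\]
is open, convex and contained in $\{x_i<L,\ x_j>0\}$. Its complement is denoted $\chifree_{i\succ j}$.

\begin{property}[Monotonicity~\cite{GBF}]
\label{prop:mono}
If $x\in\chifree_{i\succ j}$, $y_i\geq x_i$ and $y_j\leq x_j$, then $y\in\chifree_{i\succ j}$. Consequently $\chifree_{i\succ j}$ is closed under coordinatewise minima and maxima.
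\end{property}

A \emph{priority graph} $G$ contains exactly one of the edges $(i,j)$, $(j,i)$ for each pair in conflict, and no other edge. We write $i\succ j$ for the edge $(i,j)$ and set $\chifree_G:=\bigcap_{i\succ j}\chifree_{i\succ j}$. A \emph{feasible path} is a continuous, non-decreasing, collision-free path from $0$ to $(L,\dots,L)$. By~\cite[Theorem~1]{GBF}, it meets exactly one of $\chiobs_{i\succ j}$ and $\chiobs_{j\succ i}$ for each pair in conflict. It therefore lies in $\chifree_G$ for exactly one priority graph $G$. The graphs obtained in this way are called \emph{feasible}.

\subsection{Trajectories}

Fix speed limits $\overline v_i>0$, acceleration limits $\underline u_i<0<\overline u_i$, and initial speeds $v=(v_i)$ with $0\leq v_i\leq\overline v_i$. Let $V$ be the largest speed limit and $A$ the largest absolute value of an acceleration limit.

\begin{definition}[Motion, trajectory]
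A motion is a $C^1$ map $x:[0,\infty)\to\RR^n$ with Lipschitz derivative such that $x(0)=0$, $\dot x(0)=v$ and
\begin{equation}
0\leq\dot x_i\leq\overline v_i,\qquad \underline u_i\leq\ddot x_i\leq\overline u_i\quad\text{almost everywhere}.
\label{eq:bounds}
\end{equation}
A trajectory is a collision-free motion with $x_i(t)\to\infty$ for all $i$. The set of trajectories is $\traj(v)$, and the set of those with values in $\chifree_G$ is $\traj_G(v)$.
\end{definition}

These sets carry the topology of uniform convergence on bounded intervals. Since accelerations are bounded, such convergence implies that of the speeds. Two trajectories are \emph{homotopic}, written $x\sim y$, if a continuous path in $\traj(v)$ joins them. A space is \emph{weakly contractible} if it is non-empty and every continuous map from a sphere $S^k$, $k\geq0$, into it is homotopic to a constant. The case $k=0$ is path connectedness.

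Truncating the positions of a trajectory at $L$ gives a feasible path, so the sets $\traj_G(v)$ partition $\traj(v)$. Each is open, as it consists of the trajectories that meet the open set $\chiobs_{j\succ i}$ for every edge $i\succ j$. Hence, as in~\cite{GBF}, \emph{homotopic trajectories have the same priority graph}. The issue is the converse.

Two elementary facts will be used. First, every motion satisfies
\[
|\dot x_i(t)^2-\dot x_i(t')^2|\leq 2A\,|x_i(t)-x_i(t')|.
\]
Along a trajectory, the speed of robot $i$ is thus a function $\nu_i^x(p)$ of its position $p\geq0$, and $(\nu_i^x)^2$ is $2A$-Lipschitz. Where $\nu_i^x>0$, the acceleration is $\nu_i^x\,(\nu_i^x)'$ almost everywhere. We say that $x$ is \emph{slower} than $y$ if $\nu_i^x(p)\leq\nu_i^y(p)$ for all $i$ and $p$.

Second, suppose that a continuous speed $f\geq0$ is locally Lipschitz with $\underline u_i\leq\dot f\leq\overline u_i$ on the set $\{f>0\}$. Then $f$ is Lipschitz with the same bounds everywhere. Indeed, if $f$ vanishes somewhere in $[t,t']$, its last zero gives $f(t')\leq\overline u_i(t'-t)$ and its first zero gives $f(t)\leq|\underline u_i|(t'-t)$. So accelerations need only be checked while a robot is moving.

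\subsection{Merging: definition and properties}

\begin{definition}[Merge]
For continuous non-decreasing maps $x,y:[0,\infty)\to\RR^n$ with $x(0)=y(0)=0$, let
\[
(x\oplus y)_i(t):=\max_{0\leq s\leq t}\ \min\{x_i(s),\,y_i(t-s)\}.
\]
\end{definition}

This is the sup-min convolution, classical for distribution functions~\cite{SS}. It adds the times that $x$ and $y$ need to bring a robot to a given position. It is commutative and associative. It is also continuous, since maxima and minima are $1$-Lipschitz for the uniform norm. Unlike the pointwise minimum, it respects acceleration bounds.

\begin{lemma}[Merging trajectories]
\label{lem:merge}
If $x,y\in\traj_G(0)$, then $x\oplus y\in\traj_G(0)$. If moreover $x$ is slower than $y$, then $x\sim x\oplus y$.
\end{lemma}

\begin{proof}
For $0<\beta\leq1$ put $y^\beta(t):=y(t/\beta)$ and $z^\beta:=x\oplus y^\beta$. We show that $z^\beta\in\traj_G(0)$ if $\beta=1$ or if $x$ is slower than $y$. Note that $z_i^\beta(t)\geq\min\{x_i(t/2),y_i^\beta(t/2)\}\to\infty$.

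\emph{Priorities.} Let $i\succ j$ and let $s$ attain the maximum defining $z_j^\beta(t)$. The configuration $\min\{x(s),y^\beta(t-s)\}$ lies in $\chifree_{i\succ j}$. Its $j$th coordinate is $z_j^\beta(t)$ and its $i$th coordinate is at most $z_i^\beta(t)$. By Property~\ref{prop:mono}, $z^\beta(t)\in\chifree_{i\succ j}$.

\emph{Speed.} Fix a robot and drop its index. By the intermediate value theorem, any $t$ can be written $t=s+r$ with $s,r\geq0$ and $x(s)=y^\beta(r)$. By monotonicity, this common value is $z^\beta(t)$. For $t'>t$, the same theorem gives such a decomposition $t'=s'+r'$ with $s'\geq s$ and $r'\geq r$. Thus
\[
z^\beta(t')-z^\beta(t)=c_1(s'-s)=c_2(r'-r),
\]
where $c_1$ is a value of $\dot x$ on $[s,s']$ and $c_2$ is a value of $\dot y^\beta$ on $[r,r']$. The difference quotient of $z^\beta$ is therefore $H(c_1,c_2)$, where
\[
H(c_1,c_2):=\frac{c_1c_2}{c_1+c_2},\qquad H(0,0):=0.
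\]
The function $H$ is continuous on $[0,\infty)^2$. So $z^\beta$ has the continuous right derivative $H(\nu^x,\nu^y/\beta)$, evaluated at $z^\beta(t)$, and hence is $C^1$. Its speed is at most $\nu^x$, so it starts at rest and obeys the speed limit.

\emph{Acceleration.} Where this speed is positive, $\nu^x$ and $\nu^y$ are positive and locally Lipschitz. With $\theta:=\nu^y/(\beta\nu^x+\nu^y)$, the speed equals $\theta\nu^x=(1-\theta)\nu^y/\beta$, and the partial derivatives of $H$ are $\theta^2$ and $(1-\theta)^2$. Let $u^x,u^y$ be the accelerations of $x,y$ at the current position. The chain rule gives, almost everywhere,
\begin{equation}
\bigl(\ddot z^\beta,(\dot z^\beta)^2\bigr)=\theta^3\bigl(u^x,(\nu^x)^2\bigr)+\frac{(1-\theta)^3}{\beta^2}\bigl(u^y,(\nu^y)^2\bigr).
\label{eq:cubes}
\end{equation}
If $\beta=1$ or $\nu^x\leq\nu^y$, then $1-\theta\leq\beta$, so the two coefficients are at most $\theta$ and $1-\theta$. Thus $\ddot z^\beta$ is a convex combination of $u^x$, $u^y$ and $0$, and satisfies~\eqref{eq:bounds}.

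\emph{Homotopy.} The map $\beta\mapsto z^\beta$ is continuous on $(0,1]$. Given $T,\eta>0$, we have $y(\eta/\beta)\geq x(T)$ for small $\beta$. Then $x(\max\{t-\eta,0\})\leq z^\beta(t)\leq x(t)$ on $[0,T]$. Hence $z^\beta\to x$ as $\beta\to0$.
\end{proof}

\subsection{Retiming}

To make one trajectory slower than another, we change the clock of all robots at once. We use the squared clock rate as the variable, as is standard in speed planning (see~\cite{LB}).

A \emph{polygonal route} is a continuous piecewise affine map $\gamma:[0,\infty)\to\chifree_G$ with $\gamma(0)=0$ and finitely many pieces, whose slopes $\gamma_i'$ lie in $[0,1]$ and all equal $1$ on the last piece. Let $D_\gamma$ consist of $0$ and its break points. For $\gamma\in\traj_G(0)$, let $D_\gamma:=\emptyset$.

In both cases, an \emph{$\varepsilon$-profile} of $\gamma$ is an $\varepsilon$-Lipschitz function $w:[0,\infty)\to[0,\varepsilon]$ that vanishes on $D_\gamma$ and for which $w^{-1/2}$ is locally integrable. Let $\sigma_w$ be the inverse of the homeomorphism $l\mapsto\int_0^l w^{-1/2}$ of $[0,\infty)$, and set $\gamma[w]:=\gamma\circ\sigma_w$.

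\begin{lemma}[Retiming]
\label{lem:retime}
Let $\gamma$ be a polygonal route or an element of $\traj_G(0)$, and let $\varepsilon\in(0,1]$ be small enough. For every $\varepsilon$-profile $w$, we have $\gamma[w]\in\traj_G(0)$, and the squared speed of robot $i$ at position $\gamma_i(l)$ is $\gamma_i'(l)^2w(l)$, read as $0$ on $D_\gamma$. All these trajectories are homotopic to one another, and to $\gamma$ if $\gamma\in\traj_G(0)$.
\end{lemma}

\begin{proof}
A difference quotient of $\sigma_w$ lies between the extreme values of $\sqrt w$ on the corresponding interval. So $\sigma_w$ is $C^1$ with $\dot\sigma_w=\sqrt{w(\sigma_w)}$. As $w$ vanishes on $D_\gamma$, the map $\gamma[w]$ is $C^1$, starts at rest and has the stated speeds. Where robot $i$ moves, its speed is locally Lipschitz and its acceleration is $\gamma_i''w+\gamma_i'w'/2$ almost everywhere. Speeds are thus $O(\sqrt\varepsilon)$ and accelerations $O(\varepsilon)$, uniformly in $w$. This gives~\eqref{eq:bounds} for small $\varepsilon$.

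If $w_0,w_1$ are $\varepsilon$-profiles, so is $w_\lambda:=(1-\lambda)w_0+\lambda w_1$ for $\lambda\in[0,1]$, because $w_\lambda^{-1/2}\leq w_0^{-1/2}+w_1^{-1/2}$. By dominated convergence, $\int_0^l w_\lambda^{-1/2}$ is continuous in $\lambda$, locally uniformly in $l$. The inverse functions, and hence $\gamma[w_\lambda]$, are then continuous in $\lambda$. Finally, if $\gamma\in\traj_G(0)$, the constant profile $\varepsilon$ gives $t\mapsto\gamma(\sqrt\varepsilon\,t)$. The trajectories $t\mapsto\gamma(ct)$, $\sqrt\varepsilon\leq c\leq1$, join it to $\gamma$.
\end{proof}

\section{Priority encoded homotopy classes from rest}
\label{sec:rest}

\subsection{Feasible priorities admit a polygonal route}

Cyclic priorities can force every feasible path to touch the obstacles, so approximation does not directly yield a polygon. We use instead the description of feasibility by the cycles of the graph, an idea due to Gregoire~\cite[Section~3.2]{Thesis}, and prove what is needed.

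\begin{lemma}[Polygonal route]
\label{lem:polygon}
Every feasible priority graph $G$ has a polygonal route.
\end{lemma}

\begin{proof}
\emph{Step 1: the completed obstacles along a directed cycle have no common point.} Suppose $y$ is such a point. Then $0<y_i<L$ for each robot $i$ of the cycle. Take a feasible path $\varphi$ in $\chifree_G$, and let $\tau_i$ be the first time at which $\varphi_i=y_i$. For an edge $i\succ j$ of the cycle, $\varphi(\tau_j)\in\chifree_{i\succ j}$ forces $\varphi_i(\tau_j)>y_i$. Hence $\tau_i<\tau_j$ all around the cycle, which is impossible.

\emph{Step 2: polyhedral enlargement.} Fix a cycle and treat its obstacles one at a time. Each is open, convex and disjoint from the intersection of the other sets. By the separation theorem, it can be enlarged to an open half-space while the total intersection stays empty. A half-space containing $\chiobs_{i\succ j}$ is, like that set, stable under decreasing $x_i$, increasing $x_j$ and changing any other coordinate.

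Let $P_{ij}$ be the intersection of $\{x_i<L,\ x_j>0\}$ with the half-spaces obtained for $i\succ j$ from all simple cycles through this edge. It is an open polyhedron containing $\chiobs_{i\succ j}$, with the same stability. The sets $P_{ij}$ along a cycle still have no common point.

\emph{Step 3: a path avoiding every $P_{ij}$.} Let $\delta=L/N$ with $N$ a positive integer, and let $x\neq(L,\dots,L)$ be a point of the $\delta$-grid of $[0,L]^n$. Some robot $j$ with $x_j<L$ satisfies $x\notin P_{ij}$ for all $i\succ j$. Otherwise each such $j$ would have a predecessor $i$ with $x\in P_{ij}$, hence with $x_i<L$, and following predecessors would give a cycle contradicting Step~2. Advance that robot by $\delta$.

Starting from $0$, this rule builds a staircase to $(L,\dots,L)$. Write $\e_j$ for the $j$th basis vector. By induction, every point $x$ of the staircase satisfies $x-\delta\e_j\notin P_{ij}$ for every edge $i\succ j$. Indeed, this holds at $0$, moves of $j$ preserve it by the rule, and moves of other robots preserve it by stability. Parametrized by the sum of the coordinates, the staircases are $1$-Lipschitz. As $N\to\infty$, a subsequence converges to a non-decreasing path $\psi$ from $0$ to $(L,\dots,L)$ that avoids the open sets $P_{ij}$.

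\emph{Step 4: straightening.} The complement of $\bigcup P_{ij}$ is a finite union of closed convex sets. Put $t_0=0$, and let $t_{k+1}$ be the last time at which $\psi$ lies in one of those sets that contain $\psi(t_k)$. Unless $t_k$ is the final time, $t_{k+1}>t_k$: one of the sets contains $\psi(t)$ for a sequence $t\downarrow t_k$, and it is closed. No set is used twice, so the process ends. The chords $[\psi(t_k),\psi(t_{k+1})]$ form a non-decreasing polygon in $\chifree_G$. Append the ray of direction $(1,\dots,1)$ and parametrize with slopes at most $1$.
\end{proof}

\subsection{The classification}

\begin{theorem}[Classification from rest]
\label{thm:rest}
Suppose all robots start at rest. If $G$ is a feasible priority graph, then $\traj_G(0)$ is weakly contractible. Otherwise it is empty. In particular, for all speed and acceleration limits, the homotopy classes of trajectories are in bijection with the feasible priority graphs.
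\end{theorem}

\begin{proof}[Proof of existence]
The graph of a trajectory is feasible, by truncation. Conversely, let $G$ be feasible and let $\gamma$ be a polygonal route given by Lemma~\ref{lem:polygon}. For small $\varepsilon$, the profile
\[
w_0(l):=\varepsilon\min\{1,\operatorname{dist}(l,D_\gamma)\}
\]
gives a trajectory $y:=\gamma[w_0]\in\traj_G(0)$ by Lemma~\ref{lem:retime}.
\end{proof}

\begin{proof}[Proof of connectedness]
Let $x\in\traj_G(0)$. We retime each of $x$ and $y$ to make it slower than the other.

\emph{Slowing $x$.} Let $Z_i:=\gamma_i(D_\gamma)$, a finite set. A position $p\notin Z_i$ equals $\gamma_i(l)$ for some $l$ in a piece where $\gamma_i'>0$. Since $\gamma_i$ is $1$-Lipschitz, $\operatorname{dist}(l,D_\gamma)\geq\operatorname{dist}(p,Z_i)$. As there are finitely many pieces, some $c>0$ satisfies
\begin{equation}
\nu_i^y(p)^2\geq c\min\{1,\operatorname{dist}(p,Z_i)\}\qquad\text{for all }i\text{ and }p.
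\label{eq:lower}
\end{equation}
On the other hand, for all $t,t'\geq0$,
\begin{equation}
\min\{1,|t-t'|\}\,\dot x_i(t)^2\leq2\max\{A,V\}\,|x_i(t)-x_i(t')|.
\label{eq:upper}
\end{equation}
To see this, put $m:=\min\{|t-t'|,\dot x_i(t)/A\}$. The acceleration bound gives $|x_i(t)-x_i(t')|\geq m\dot x_i(t)/2$, while $\min\{1,|t-t'|\}\,\dot x_i(t)\leq\max\{A,V\}\,m$.

Choose a finite set $E$ of times with $x_i(E)\supset Z_i$ for all $i$. Let $\tilde x:=x[w]$, where $w(t):=\delta\min\{1,\operatorname{dist}(t,E)\}$. By~\eqref{eq:upper} and the speed limit,
\[
\nu_i^{\tilde x}(p)^2\leq C\delta\min\{1,\operatorname{dist}(p,Z_i)\},
\]
with $C$ depending only on $A$ and $V$. For small $\delta$, Lemma~\ref{lem:retime} and~\eqref{eq:lower} show that $\tilde x\sim x$ and that $\tilde x$ is slower than $y$.

\emph{Slowing $y$.} Take $0<\delta'\leq\min\{1,\varepsilon/(2A)\}$. On each piece of $\gamma$, define $w_1(l)$ as the minimum of $w_0(l)$ and the numbers $\delta'\nu_i^x(\gamma_i(l))^2$, over the robots $i$ with positive slope on that piece. This function is $\varepsilon$-Lipschitz on each piece and vanishes on $D_\gamma$, so it is $\varepsilon$-Lipschitz. For $\eta>0$, a change of variables gives
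\[
\int_0^{x_i(T)}\frac{dp}{\nu_i^x(p)+\eta}=\int_0^T\frac{\dot x_i(t)\,dt}{\dot x_i(t)+\eta}\leq T.
\]
Letting $\eta\to0$ shows that $1/\nu_i^x$ is locally integrable. Since $\gamma$ is piecewise affine, so is $w_1^{-1/2}$. Hence $\tilde y:=\gamma[w_1]$ satisfies $\tilde y\sim y$. It is slower than $x$ because $\gamma_i'\leq1$ and $\delta'\leq1$.

\emph{Conclusion.} The merge is a continuous operation on $\traj_G(0)$, so it respects $\sim$. Applying Lemma~\ref{lem:merge} twice,
\[
x\ \sim\ \tilde x\ \sim\ \tilde x\oplus y\ \sim\ x\oplus\tilde y\ \sim\ \tilde y\ \sim\ y.\qedhere
\]
\end{proof}

\begin{proof}[Proof that the homotopy groups vanish]
We adapt the classical argument for spaces with a mean or a semilattice operation~\cite{Eckmann,Taylor}. Fix $k\geq1$ and put $y_c(t):=y(ct)$ for $0<c\leq1$. Identify all the groups $\pi_k(\traj_G(0),y_c)$ with one group $\Pi$ by moving the base point along $c\mapsto y_c$.

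We have $y_c\oplus y_{c'}=y_{c''}$ with $1/c''=1/c+1/c'$. The merge therefore induces a homomorphism $\mu:\Pi\times\Pi\to\Pi$, which does not depend on $(c,c')$ by naturality of the change of base point. It is commutative and associative. Moreover $(x\oplus x)(t)=x(t/2)$, and this map is homotopic to the identity through the maps $x\mapsto x(c\,\cdot)$, $1/2\leq c\leq1$, which move the base point along the same path. Thus $\mu(g,g)=g$.

Let $f(g):=\mu(g,1)=\mu(1,g)$. Then $g=\mu(g,g)=f(g)^2$, and associativity gives $f(f(g))=f(g)$. Applying the first identity to $f(g)$ yields $f(g)=f(g)^2$. So $f(g)=1$ and $g=1$.
\end{proof}

\begin{remark}[More general dynamics]
Theorem~\ref{thm:rest} also holds if~\eqref{eq:bounds} is replaced by $\dot x_i\geq0$ and $(\ddot x_i,\dot x_i^2)\in U_i(x_i)$ almost everywhere. Here the sets $U_i(p)$ must be convex, lie in one bounded set, and contain one rectangle $[-c,c]\times[0,c]$ with $c>0$. Indeed,~\eqref{eq:cubes} and uniform slowing produce convex combinations of admissible pairs and the origin, and retiming with small $\varepsilon$ stays in the rectangle. The other steps use only the upper bounds $A$ and $V$. An example is a speed limit together with a friction circle on a path of bounded curvature.
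\end{remark}

\section{Guarantees for robots that are already moving}
\label{sec:moving}

Merging two trajectories halves their initial speeds, so it cannot be used when $v\neq0$. We deform one robot at a time instead. Let $\underline x$ be the motion in which every robot brakes fully and then stays at rest. Every motion satisfies $x\geq\underline x$. Following~\cite{GBF}, we call $v$ \emph{brake safe} for $G$ if $\underline x$ stays in $\chifree_G$.

\begin{theorem}[Classification from a moving start]
\label{thm:moving}
Let $G$ be a priority graph.
\begin{enumerate}[(a)]
\item If $G$ is acyclic and $v$ is brake safe for $G$, then $\traj_G(v)$ is weakly contractible.
\item If $G$ has no directed walk of three edges, then for every $v$ the set $\traj_G(v)$ is empty or weakly contractible.
\end{enumerate}
\end{theorem}

Non-emptiness in (a) is in essence the liveness theorem of~\cite{GBF}. The condition in (b) excludes exactly the directed triangles and the directed paths through four robots.

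\begin{proof}
Consider a continuous family in $\traj_G(v)$ indexed by a sphere. By compactness, there is a time $T$ at which all robots are beyond $L$ in all members of the family.

Let $y_i$ be an unbounded motion of robot $i$, and suppose that replacing $x_i$ by $y_i$ keeps every member in $\traj_G(v)$. Then this replacement is a homotopy of the family, through $(1-\lambda)x_i+\lambda y_i$. Indeed, the constraints~\eqref{eq:bounds} are convex, and by Property~\ref{prop:mono} the allowed positions of one robot form an interval when the others are fixed.

(a) Number the robots so that $i\succ j$ implies $i<j$. Let $y_i$ follow $\underline x_i$ until time $T_i$ and use full throttle afterwards. Here $T_1=T$, and $T_{i+1}\geq T_i$ is chosen with $y_i(T_{i+1})>L$. For a member $x$ and $0\leq k\leq n$, we claim that $(x_1,\dots,x_k,y_{k+1},\dots,y_n)$ respects every edge $i\succ j$.

This is clear if $j\leq k$, so let $j>k$. After $T_j$, robot $i$ is beyond $L$. Before $T_j$, robot $j$ follows $\underline x_j$. If $i\leq k$, the claim then follows from $\underline x_j\leq x_j$. If $i>k$, it follows from brake safety and $y_i\geq\underline x_i$.

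Replacing robots $n,n-1,\dots,1$ in turn therefore contracts the family to $y$. The case $k=0$ does not involve $x$, so it also shows that $\traj_G(v)\neq\emptyset$.

(b) First give full throttle to every robot with no incoming edge. This only advances it and so violates no priority. Next let every remaining robot with no outgoing edge follow its braking motion until $T$ and use full throttle afterwards. Before $T$ this only delays it, and after $T$ its predecessors are beyond $L$.

Each robot not yet treated has both an incoming and an outgoing edge. An edge between two of them would create a walk of three edges. So they are constrained only by treated robots, whose motions are now the same throughout the family. Replace their motions, one by one, by those they have in one fixed member.
\end{proof}

\section{Sharpness of the conditions on the priority graph}
\label{sec:sharp}

Below, an oriented graph has no loops and no pairs of opposite edges. Collision sets are specified directly in the coordination space.

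\begin{theorem}[A continuum of classes with the same priorities]
\label{thm:sharp}
Let $G$ be an oriented graph with a directed walk of three edges. There are open convex collision sets for which $G$ is a priority graph, limits common to all robots, and initial speeds $v$, such that $\traj_G(v)$ has continuum many homotopy classes. If $G$ has a directed cycle, $v$ can be taken brake safe.

In both cases and for every integer $N$, one can instead use polygonal collision sets and obtain at least $N$ classes, each containing a trajectory at positive distance from the obstacles.
\end{theorem}

With Theorem~\ref{thm:moving}, this settles the question for every graph. A graph encodes at most one class for all collision sets, limits and brake safe initial speeds if and only if it is acyclic. It does so for arbitrary initial speeds if and only if it has no directed walk of three edges.

\subsection{An obstacle that selects a compact set of maneuvers}

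Write $t_+:=\max\{t,0\}$. For $\ell>3$ and smooth functions $s,r$ of a real parameter $z$, let
\[
a_z(t):=2\ell t+\tfrac12t^2-(t-s(z))_+^2,\qquad
b_z(t):=2\ell t-\tfrac12t^2+(t-r(z))_+^2.
\]
Both start with speed $2\ell$. The acceleration of $a_z$ switches from $1$ to $-1$ at time $s(z)$, and that of $b_z$ switches from $-1$ to $1$ at time $r(z)$. Let $C_z$ be the arc traced by $(a_z(t),b_z(t))$ for $|t-2\ell|\leq1/2$. Let $W$ be the open axis-parallel square of side $1$ centered at $Y:=(5\ell^2,2\ell^2+1)$.

\begin{lemma}[Selecting obstacle]
\label{lem:select}
Suppose that at some $z_0$,
\begin{equation}
s=\ell,\qquad r=2\ell-1,\qquad r'=-s'\neq0,\qquad
\frac{s''+r''}{s'^2}>\frac7{2\ell}-\frac12.
\label{eq:jet}
\end{equation}
Let $I$ be a small enough open interval around $z_0$, and let $K\subset I$ be non-empty and compact. Then there is a non-empty open convex set $\kappa_K\subset W$ that lies strictly above $C_z$ for $z\in K$ and meets $C_z$ for $z\in I\setminus K$.
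\end{lemma}

\begin{proof}
For $z$ near $z_0$, both speeds are positive along $C_z$, with $\ddot a_z=-1$ and $\ddot b_z=1$. So $C_z$ is the graph of an increasing convex function $p\mapsto h(p,z)$. Its domain contains the base of $W$, and $h$ is smooth in $(p,z)$.

Define $t(p,z)$ by $a_z(t)=p$. Differentiating in $z$ gives
\[
\partial_zt=-\frac{2(t-s)s'}{\dot a_z},\qquad
\partial_zh=\dot b_z\,\partial_zt-2(t-r)r'.
\]
At $z=z_0$ and $t=2\ell+\eta$, this becomes
\[
\partial_zh=2s'\Bigl(1+\eta-\frac{(\ell+\eta)(2+\eta)}{2\ell-\eta}\Bigr).
\]
At $\eta=0$, which corresponds to the point $Y$, this expression vanishes and has $\eta$-derivative $s'(1-3/\ell)\neq0$. At the same point $\partial_zt=-s'=r'$, and a second differentiation gives
\begin{align*}
2\ell\,\partial_z^2t&=2(\partial_zt-s')^2-(\partial_zt)^2-2\ell s''=7s'^2-2\ell s'',\\
\partial_z^2h&=-(\partial_zt)^2+2\,\partial_z^2t-2r''=(7/\ell-1)s'^2-2(s''+r'')<0.
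\end{align*}
The implicit function theorem provides a smooth $p(z)$ with $p(z_0)=5\ell^2$ and $\partial_zh(p(z),z)=0$. Take $I$ so small that $(p(z),h(p(z),z))\in W$ and $\partial_z^2h(p(z),\zeta)<0$ for all $z,\zeta\in I$. Then $z$ is the unique maximizer of $h(p(z),\cdot)$ on $I$. Set
\[
\kappa_K:=\Bigl\{(p,q)\in W:\ q>\max_{\zeta\in K}h(p,\zeta)\Bigr\}.
\]
This set is open and convex, and lies strictly above $C_z$ for $z\in K$. For each $z$ in the non-empty set $I\setminus K$, it contains the point $(p(z),h(p(z),z))$ of $C_z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Take accelerations in $[-1,1]$, speed limit $1000$ and $L=10^6$. Select a simple directed cycle of $G$ if there is one, and otherwise a directed path through four robots.

All initial speeds will lie in $[10,400]$, so at time $1$ every robot is between positions $9$ and $401$. Give each unselected edge $i\succ j$ the collision set $\kappa_{ij}=(1,2)\times(500,501)$. No motion meets its completion $\{x_i<2,\ x_j>500\}$, so these edges can be ignored. Unselected robots start at speed $10$ and keep it in the trajectories built below.

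In each case we apply Lemma~\ref{lem:select} with a Cantor set $K\subset I$. We construct trajectories $x^\zeta\in\traj_G(v)$ for $\zeta\in K$, and continuous real functions $F_z$ on the set of motions for $z\in I\setminus K$, such that:
\begin{enumerate}[(i)]
\item $F_z(x^\zeta)$ has the sign of $z-\zeta$;
\item $F_z(x)\neq0$ for every motion $x$ with values in $\chifree_G$.
\end{enumerate}
Any two points of $K$ are separated by some $z\in I\setminus K$. So (i) and (ii) imply that the $x^\zeta$ are pairwise non-homotopic.

\begin{proof}[Construction for a cycle]
Let the cycle be $1\succ2\succ\dots\succ k\succ1$, with $k\geq3$ and all initial speeds $10$. Take $\ell=5$, $z_0=11$ and
\[
s(z)=z-\sqrt{\tfrac12z^2+10z-134.5},\qquad
r(z)=z-\sqrt{\tfrac12z^2-10z+53.5},
\]
so that $a_z(z)=134.5$ and $b_z(z)=53.5$. At $z_0$,
\[
s=5,\quad r=9,\quad r'=-s'=\tfrac34,\quad s''=\tfrac{41}{96},\quad r''=-\tfrac7{32}.
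\]
Thus $(s''+r'')/s'^2=10/27>1/5$, and~\eqref{eq:jet} holds. At $z_0$, the speed of $a_z$ on $[0,z]$ goes from $10$ to $15$ to $9$, and that of $b_z$ from $10$ to $1$ to $3$. For small $I$, both therefore stay positive. Set
\begin{align*}
\kappa_{12}&=\kappa_K,\\
\kappa_{j,j+1}&=\{(p,q):52<p<q<55\}\qquad(2\leq j<k),\\
\kappa_{k1}&=(52.5,53.5)\times(134.5,135.5).
\end{align*}
Under full braking every robot stops at $50$, whereas violating one of these priorities requires the yielding robot to pass $50.5$. So $v$ is brake safe.

In $x^\zeta$, robot $1$ follows $a_\zeta$ and robots $2,\dots,k$ follow $b_\zeta$ until time $\zeta$. All keep constant speed afterwards. The edge $1\succ2$ is respected because $\kappa_K$ lies strictly above the increasing curve $(x_1^\zeta,x_2^\zeta)$. The edges $j\succ j+1$ with $j\geq2$ are respected because $x_j^\zeta=x_{j+1}^\zeta$. The edge $k\succ1$ is respected because robot $k$ reaches $53.5$ when robot $1$ reaches $134.5$.

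The function $F_z(x):=x_1(z)-134.5$ satisfies (i). To prove (ii), suppose that $x$ stays in $\chifree_G$ and $F_z(x)=0$. The difference $x_1-a_z$ is non-positive on $[0,s]$, convex on $[s,z]$ and zero at $z$. Hence $x_1\leq a_z$ on $[0,z]$, and $\dot x_1(z)\geq\dot a_z(z)>0$. Robot $1$ is thus beyond $134.5$ at all times after $z$, which forces $x_k(z)\geq53.5$.

A configuration with $x_j<53.5\leq x_{j+1}$ violates $j\succ j+1$ for $2\leq j<k$. It follows that $x_2(z)\geq53.5$. Now $x_2-b_z$ is non-negative on $[0,r]$, concave on $[r,z]$ and non-negative at $z$. Hence $x_2\geq b_z$ on $[0,z]$. Since $C_z$ meets $\kappa_K$, the inequalities $x_1\leq a_z$ and $x_2\geq b_z$ put $x$ in $\chiobs_{1\succ2}$ at some time, a contradiction.
\end{proof}

\begin{proof}[Construction for a path]
Let the path be $1\succ2\succ3\succ4$, with initial speeds $206$, $206$, $206$ and $400$. Take $\ell=103$, $z_0=0$, $T=385$, $m_2=235+z$, $m_3=150-z$ and
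\[
s(z)=T-\frac12\Bigl(m_2+\frac{235\cdot329}{m_2}\Bigr),\qquad
r(z)=T-\frac12\Bigl(m_3+\frac{150\cdot210}{m_3}\Bigr).
\]
At $z_0$ we have $s=103$, $r=205$, $s'=-r'=1/5$ and
\[
\frac{s''+r''}{s'^2}=-\frac7{47}-\frac7{30}>-\frac25>\frac7{206}-\frac12,
\]
so~\eqref{eq:jet} holds. For $z\in I$ and $t\leq T$, put
\begin{align*}
x_1^z(t)&=206t+\tfrac12t^2,& x_2^z(t)&=a_z(t)+(t-s-m_2)_+^2,\\
x_4^z(t)&=400t-\tfrac12t^2,& x_3^z(t)&=b_z(t)-(t-r-m_3)_+^2,
\end{align*}
with constant speeds after $T$. Robot $2$ accelerates, brakes and accelerates, while robot $3$ does the opposite. At $z=0$, their successive extreme speeds are $206,309,74,121$ and $206,1,151,121$, and their last switches occur at times $338$ and $355$. So for small $I$ all speeds are positive, and the curve $(x_2^z,x_3^z)$ is the graph of an increasing function $g_z$ that contains $C_z$. Substitution gives, for all $z\in I$,
\[
(x_2^z,x_3^z)(T)=X:=(76107.5,\,36697.5),\qquad
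\dot x_2^z(T)=\dot x_3^z(T)=121-2z.
\]
Write $X=(P,Q)$, $X'=X+(1,1)$, $p_1=x_1^z(T)$ and $p_4=x_4^z(T)$. Set
\begin{align*}
\kappa_{12}&=(p_1-1,p_1)\times(P,P+1),\\
\kappa_{23}&=\operatorname{int}\operatorname{conv}\bigl(\kappa_K\cup\{X,X'\}\bigr),\\
\kappa_{34}&=(Q-1,Q)\times(p_4,p_4+1).
\end{align*}
Since $X-Y=(23062.5,\,15478.5)$, for small $I$ every chord from a point of $W$ or of $C_z$ to $X$ has slope in $(0,1)$.

Let $\zeta\in K$. The motion $x^\zeta$ respects $1\succ2$ and $3\succ4$, since it passes $(p_1,P,Q,p_4)$ at time $T$. For $2\succ3$, take $Y'\in\kappa_K$ and let $Y''$ be the point of $C_\zeta$ below it. From $Y''$ on, the slope of $g_\zeta$ increases until robot $2$ stops braking. From then until $T$ this slope is at least $1$, because $\dot x_3^\zeta-\dot x_2^\zeta$ is non-increasing and vanishes at $T$.

The difference between $g_\zeta$ and the chord $Y''X$ thus decreases, then increases, and vanishes at both ends. So $g_\zeta$ lies on or below that chord, and hence on or below $Y'X$. Beyond $X$ it follows the line $XX'$. As $Y'X$ has slope less than $1$, the whole triangle $Y'XX'$ lies on or above $g_\zeta$. These triangles cover the convex hull, so its interior $\kappa_{23}$ lies strictly above $g_\zeta$. Therefore $x^\zeta\in\traj_G(v)$.

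The function $F_z(x):=\dot x_2(T)-(121-2z)$ satisfies (i). To prove (ii), let $x$ be a motion in $\chifree_G$. Robot $1$ cannot reach $p_1$ before $T$, so $x_2(T)\leq P$. Robot $4$ is beyond $p_4$ at all times after $T$, so $x_3(T)\geq Q$.

At $X$, every direction $(d_2,d_3)$ with $d_3>d_2$ and $d_3\geq0$ points into the interior of the triangle $Y'XX'$, hence into $\kappa_{23}$. This has two consequences. First, $(x_2,x_3)(T)=X$, since otherwise $x(T)\in\chiobs_{2\succ3}$. Second, $\dot x_3(T)\leq\dot x_2(T)$, since otherwise the robots collide just after $T$.

Now suppose $F_z(x)=0$. On the last phase of $x_2^z$ before $T$, the difference $x_2-x_2^z$ is concave, with value and derivative $0$ at $T$, so it is non-positive. It is also non-positive on the first phase, and it is convex on the middle phase. Thus $x_2\leq x_2^z$ on $[0,T]$.

Likewise, on the last phase of $x_3^z$, the difference $x_3-x_3^z$ is convex, with value $0$ and non-positive derivative at $T$, so it is non-negative. It is also non-negative on the first phase and concave on the middle one. Thus $x_3\geq x_3^z$ on $[0,T]$. Since $C_z$ meets $\kappa_K\subset\kappa_{23}$, the motion $x$ meets $\chiobs_{2\succ3}$, a contradiction.
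\end{proof}

\begin{proof}[Polygonal collision sets]
Choose $\zeta_1<\dots<\zeta_N$ in $K$, and points $z_k\in(\zeta_k,\zeta_{k+1})\setminus K$. Exhaust each collision set by an increasing sequence of non-empty open convex polygons whose closures lie inside it. At every stage, the trajectories $x^{\zeta_k}$ respect $G$ and stay at positive distance from the polygons, and brake safety is preserved.

The set of all motions is compact by the Arzel\`a--Ascoli theorem. For each $k$, the motions that satisfy $F_{z_k}=0$ and avoid the completed polygons form a decreasing sequence of closed sets. By (ii) their intersection is empty. So at some stage these sets are empty for all $k$, and the functions $F_{z_k}$ then separate the $N$ trajectories.
\end{proof}

\section{Conclusions and perspectives}
\label{sec:conclusion}

For robots starting at rest, bounds on speed and acceleration neither remove a homotopy class nor split one: each feasible priority graph describes one weakly contractible set of trajectories. For moving robots, we identified exactly the graphs that always encode at most one class, from brake safe states and from arbitrary states. Brake safety alone is not enough. With three robots and cyclic priorities, there can be trajectories with the same priorities between which no planner can pass by continuous admissible deformation.

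Three questions remain. First, we used continuous-time controls and no deadline, and our homotopies may slow the robots considerably. It would be useful to bound this delay and to treat the sampled controls of~\cite{GBF}. Second, the counterexamples use the freedom of arbitrary convex collision sets, and we do not claim that they arise from prescribed robot shapes. For rectangular collision sets, more graphs may encode a single class. Finally, one may ask how large the initial speeds must be before the class of a given cyclic priority graph splits.

\end{document}
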